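# Statistical Graph Partitioning and Low-Rank Transport via Sample Doubling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many points must be sampled to solve a partitioning problem on relational data. For any bounded kernel on any probability space, we show that the block statistics of all partitions into $k$ clusters can be estimated from $n$ points with error $O(\sqrt{k/n}\,\log 2k)$. The dependence on $n$ is optimal, and the dependence on $k$ is optimal up to logarithms. In particular, $\Theta(\varepsilon^{-2})$ sampled vertices are necessary and sufficient to estimate the value of dense Max-Cut, improving the long-standing bound $O(\varepsilon^{-4})$. The same upper bound holds for all dense constraint satisfaction problems. We also obtain a sharp oracle inequality for misspecified block models, and nearly optimal two-sided rates for low-rank optimal transport and Gromov–Wasserstein problems with arbitrary bounded costs.

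## 1. INTRODUCTION

In the 1990s, Goldreich, Goldwasser and Ron [11] discovered that the maximum cut of a dense graph can be read off a random subgraph whose size depends only on the desired accuracy. Their observation became a founding example of property testing and of the theory of graph limits [4]. It is also a statement about generalization. Whenever we cluster a similarity matrix, fit a block model to a network [6, 7], or align two datasets through a few latent groups [9, 19], we optimize over the partitions of a sample and hope to learn about the partitions of a population.

There are $k^n$ ways to split $n$ points into $k$ clusters, and no hypothesis class restricts them. The best partition of the sample therefore overfits, and the question is by how much. Even for Max-Cut, the best general bound that we are aware of is $n^{-1/4}$ [1, 14, 16], while the natural examples give $n^{-1/2}$. For low-rank optimal transport with a general cost, bounding the overfitting was left open in [17].

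We show that the answer is $\sqrt{k/n}$ up to logarithmic factors, with no assumption on the data other than boundedness. For partitioning problems the logarithms involve only $k$, so the rate in $n$ is exactly $n^{-1/2}$. The proof compares each sample with a slightly larger one. For two such samples, transferring a partition from one to the other reduces to optimal transport onto $k$ points in a Euclidean space.

We introduce the objects of study in §2 and compare our results with earlier ones in §3. The method is described in §4, the main theorems are stated in §5, and their consequences are drawn in §6. Proofs are in the appendix.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $\Delta_k$ for the probability simplex. The relation $u\lesssim v$ means $u\le Cv$ for a universal constant $C$. We write $Pf=\int f\,dP$ and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Given an infinite i.i.d. sequence $X_1,X_2,\dots$ from $P$, the empirical measure of its first $n$ terms is $P_n$. The variables $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

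## 2. BACKGROUND ON PARTITIONS AND COUPLINGS

**Soft partitions.** Let $P$ be a probability measure on a measurable space $\mathcal X$. A *soft partition* of $P$ with sizes $\lambda\in\Delta_k$ is a tuple $\mu=(\mu_1,\dots,\mu_k)$ of nonnegative measures with $\sum_a\mu_a=P$ and $\mu_a(\mathcal X)=\lambda_a$. We denote the set of these tuples by $\Pi(P,\lambda)$. Equivalently, $\mu$ is a coupling of $P$ with $\lambda$. Every labeling $z:\mathcal X\to[k]$ defines such a partition, which we call *hard*.

**Quotients.** A *kernel* of arity $r$ is a measurable map $W:\mathcal X^r\to\mathbb R^d$ whose Euclidean norm is everywhere at most $1$. The adjacency matrix of a graph is an example with $r=2$ and $d=1$. The *quotient* of $W$ by $\mu$ is the array
$$
M_{\mathbf a}(\mu)=\int W\,d(\mu_{a_1}\otimes\cdots\otimes\mu_{a_r}),\qquad \mathbf a\in[k]^r .
$$
For a graph, it records the normalized number of edges between each pair of clusters [4]. We measure such arrays in the norm $\|M\|_1=\sum_{\mathbf a}\|M_{\mathbf a}\|$. Maximum cut, minimum bisection and block model fitting all optimize a function of the sizes and the quotient.

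**Low-rank transport.** Let $Q$ be a probability measure on a second space $\mathcal Y$. Following Forrow et al. [9], a coupling of $P$ and $Q$ has *transport rank* at most $k$ if it has the form
$$
\gamma=\sum_{a:\lambda_a>0}\frac{\mu_a\otimes\nu_a}{\lambda_a},\qquad \lambda\in\Delta_k,\quad \mu\in\Pi(P,\lambda),\quad \nu\in\Pi(Q,\lambda). \tag{1}
$$
Let $\Gamma_k(P,Q)$ be the set of these couplings. For a bounded measurable cost $c$ on $(\mathcal X\times\mathcal Y)^r$, put
$$
L_k(P,Q)=\inf_{\gamma\in\Gamma_k(P,Q)}\int c\,d\gamma^{\otimes r}.
$$
The case $r=1$ is low-rank optimal transport [9, 18]. The case $r=2$ contains the low-rank version [19] of the Gromov–Wasserstein problem [15]. When $c=(W(x,x')-W'(y,y'))^2$ for scalar kernels $W$ and $W'$, we write $\mathrm{GW}_k$ for $L_k$.

## 3. RESULTS OVERVIEW

**Previous work.** Goldreich, Goldwasser and Ron [11] showed that $\mathrm{poly}(1/\varepsilon)$ vertices suffice to estimate the normalized maximum cut within $\varepsilon$. Alon, Fernandez de la Vega, Kannan and Karpinski [1] obtained $O(\varepsilon^{-4}\log(1/\varepsilon))$ for dense Boolean constraint satisfaction problems. The logarithm was removed by Rudelson and Vershynin [16] for arity two and by Mathieu and Schudy [14] in general. For testing general partition properties with $k$ parts, the bound of [11] is exponential in $k$, and Shapira and Stagni [20] reduced it to $\mathrm{poly}(k/\varepsilon)$.

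In statistics, Choi and Wolfe [7] proved a rate of $n^{-1/4}$ for misspecified co-clustering, and Choi [6] improved it to $n^{-1/2}$ for fixed $k$. The latter work is the closest to ours. It compares convex sets of partition statistics through their support functions and uses a Rademacher bound for $k$-means [3]. Both papers concern bipartite data, in which rows and columns are sampled independently and clustered separately. In a graph, the same points and the same partition appear in both arguments of the kernel, so one cannot condition on one side.

For transport in $\mathbb R^d$, Forrow et al. [9] proved that the squared Wasserstein distances to all $k$-point measures converge uniformly at the rate $\sqrt{k^3d\log k/n}$. For general costs, Scetbon and Cuturi [17] gave a dimension-free upper bound on $L_k(P_n,Q_n)-L_k(P,Q)$. They left open the reverse inequality, which is the one that controls overfitting. Without a rank constraint, empirical Gromov–Wasserstein rates deteriorate with the dimension [25].

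**Our contribution.** We control all partitioning problems on a given kernel at once, through the following pseudometric. It is a size-preserving version of the Hausdorff distance between quotient sets studied in [4].

**Definition 1.** The *quotient distance* $D_k(P,Q)$ is the supremum over $\lambda\in\Delta_k$ of the Hausdorff distance, in the norm $\|\cdot\|_1$, between
$$
\{M(\mu):\mu\in\Pi(P,\lambda)\}\quad\text{and}\quad\{M(\nu):\nu\in\Pi(Q,\lambda)\}.
$$

Consider any objective $F(\lambda,M)$ that is $1$-Lipschitz in $M$, under any constraints on the sizes $\lambda$. Its optimal values over soft partitions of $P$ and of $Q$ differ by at most $D_k(P,Q)$.

Our main result is that $D_k(P_n,P)$ is at most of order $\sqrt{k/n}\,\log 2k$ for every kernel of fixed arity. A variant of the proof answers the question of [17], with a rate that is optimal up to logarithmic factors. Our lower bounds apply to all estimators.

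## 4. MATCHING PARTITIONS VIA SAMPLE DOUBLING

The quotient is a polynomial of degree $r$ in the partition, and we would like to replace it by a linear statistic. This is possible when one measure is dominated by a small multiple of the other.

Given a finitely supported $Q$, let $\mathcal H_Q$ be the finite-dimensional $L^2$ space of $\mathbb R^d$-valued functions on $[r]\times\mathcal X^{r-1}$, under the measure $\mathrm{Unif}[r]\otimes Q^{\otimes(r-1)}$. Define $\Phi_Q:\mathcal X\to\mathcal H_Q$ by
$$
\Phi_Q(x)(s,y)=W(y_1,\dots,y_{s-1},x,y_s,\dots,y_{r-1}).
$$
Then $\|\Phi_Q(x)\|\le1$. For a graph, $\Phi_Q(x)$ is the neighborhood of $x$.

**Proposition 4.1.** *Let $Q$ be finitely supported and let $P\le\kappa Q$. For any soft partitions $\mu$ of $P$ and $\nu$ of $Q$,*
$$
\|M(\mu)-M(\nu)\|_1\le r\kappa^{r-1}\sum_{a=1}^k\Big\|\int\Phi_Q\,d(\mu_a-\nu_a)\Big\|.
$$

It is thus enough to match the sizes and centroids of the clusters. This is a convex problem, and its dual compares the costs of transporting $P$ and $Q$ onto the same $k$-point measure. The Kantorovich potentials of these transport problems form the following class.

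**Definition 2.** Let $\Phi$ map $\mathcal X$ into the unit ball of a finite-dimensional normed space $\mathbb B$, with dual norm $\|\cdot\|_*$. The class $\mathcal F_k(\Phi)$ consists of the functions
$$
x\mapsto\max_{a\in[k]}\big(\langle w_a,\Phi(x)\rangle-b_a\big),\qquad \|w_a\|_*\le1,\quad |b_a|\le1 .
$$

**Proposition 4.2.** *Let $P$ and $Q$ be finitely supported. For every $\mu\in\Pi(P,\lambda)$ there is a $\nu\in\Pi(Q,\lambda)$ with*
$$
\sum_{a=1}^k\Big\|\int\Phi\,d(\mu_a-\nu_a)\Big\|\le\sup_{f\in\mathcal F_k(\Phi)}|Pf-Qf|.
$$

Uniform deviations of transport costs to $k$-point measures were bounded in [9] in terms of the dimension. Here the dimension grows with the sample, so we need different estimates.

**Proposition 4.3.** *Fix $x_1,\dots,x_n\in\mathcal X$ and let $\mathfrak R=\mathbb E\sup_{f\in\mathcal F_k(\Phi)}|\sum_i\sigma_if(x_i)|$.*

*(a) If $\mathbb B$ is Euclidean, then $\mathfrak R\lesssim\sqrt{kn}\,\log 2k$.*

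*(b) If $\mathbb B=\ell_\infty^{J}$, then $\mathfrak R\lesssim\sqrt{kn\log 2J}\,\log^{3/2}2n$.*

Part (b) is routine. In the Euclidean case, the earlier bounds known to us are either of order $k\sqrt n$ [3] or of order $\sqrt{kn}$ times factors that grow logarithmically with $n$ [2, 8, 10]. Part (a) removes those factors while keeping the square root of $k$. Its proof uses van Handel's interpolation method [23].

We cannot apply these propositions directly to $P_n$ and $P$, because the ratio $\kappa$ would be enormous or infinite. We apply them instead to $P_n$ and $P_N$, where $N\le(1+1/r)n$. This choice has two effects. First, $\kappa^{r-1}\le e$. Second, although the class $\mathcal F_k(\Phi_{P_N})$ depends on the data, it does not depend on which $n$ of the $N$ points came first, so symmetrization remains valid. After $r$ steps the sample has doubled, and the errors of successive doublings form a geometric series. Repeated random halving is a classical device in the geometry of Banach spaces [21]. Here its role is to keep $\kappa$ bounded.

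## 5. THEORY

Our main theorem holds for every probability space and every kernel. No symmetry, smoothness or positive definiteness is required.

**Theorem 3.** *For all $n,k,r,d\ge1$,*
$$
\mathbb E\,D_k(P_n,P)\lesssim r^{3/2}\sqrt{\frac kn}\,\log 2k .
$$
*Moreover, with probability at least $1-\delta$, the distance $D_k(P_n,P)$ exceeds its mean by at most $r\sqrt{2\log(1/\delta)/n}$.*

Little is lost by working with soft partitions. If $P$ is uniform on $N$ points, draw the label of each point $x$ independently from the distribution $(d\mu_a/dP(x))_{a}$. The resulting hard partition $\nu$ satisfies $\mathbb E\|\int\Phi_P\,d(\mu_a-\nu_a)\|^2\le\lambda_a/N$. By Proposition 4.1, the quotient moves by at most $r\sqrt{k/N}$ in expectation. Similarly, the sizes move by at most $\sqrt{k/N}$ in $\ell_1$.

The weights $1/\lambda_a$ in (1) prevent us from deducing a bound for general transport costs from Theorem 3. The same method nevertheless applies.

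**Theorem 4.** *Let $c:(\mathcal X\times\mathcal Y)^r\to[-1,1]$ be measurable, and let $P_n$ and $Q_n$ come from independent samples. Then*
$$
\mathbb E\,|L_k(P_n,Q_n)-L_k(P,Q)|\lesssim r^{3/2}\sqrt{\frac kn}\,\log^22n .
$$

Both theorems are optimal up to their logarithmic factors, for fixed $r$.

**Theorem 5.** *Let $k\ge2$ be a power of two and let $n\ge k\log2k$. Take $\mathcal X=\mathcal Y=[k]$. Let $U$ be uniform on $[k]$, and let $H$ be the symmetric Sylvester–Hadamard matrix of order $k$. Let $F(P)$ be any of the following:*

1. *$L_k(P,U)$, with $r=1$ and $c(x,y)=\mathbf 1\{x\ne y\}$;*
2. *$\mathrm{GW}_k(P,U)$, with $W=W'=H$;*
3. *$\max_{\mu\in\Pi(P,U)}\sum_{a,b}H_{ab}M_{ab}(\mu)$, with $W=H$.*

*For a universal $c_0>0$, every estimator $\hat F$ based on $n$ samples from $P$ satisfies*
$$
\sup_P\ \mathbb P\Big(|\hat F-F(P)|\ge c_0\sqrt{\tfrac{k}{n\log2k}}\Big)\ge\frac1{10}.
$$

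For other values of $k\ge 2$, round down to a power of two and leave the extra clusters empty. The third functional is $1$-Lipschitz with respect to $D_k$. Hence, for small $\varepsilon$, the number of points needed to solve all $k$-way partitioning problems on a pairwise kernel within $\varepsilon$ lies between constant multiples of $k/(\varepsilon^2\log k)$ and $k\log^2k/\varepsilon^2$.

## 6. APPLICATIONS

### 6.1 Dense constraint satisfaction

An instance consists of a finite set $\mathcal X$ of variables and payoffs $g(\mathbf x;\mathbf a)\in[-1,1]$, for $\mathbf x\in\mathcal X^r$ and $\mathbf a\in[k]^r$. The payoff vanishes when two entries of $\mathbf x$ coincide. Put
$$
\mathrm{val}(P)=\max_{z:\mathcal X\to[k]}\int g\big(\mathbf x;z(x_1),\dots,z(x_r)\big)\,dP^{\otimes r}(\mathbf x).
$$
For uniform $P$, this is the normalized optimum. Then $\mathrm{val}(P_n)$ is the normalized optimum of the instance induced on $n$ random variables, counted with multiplicity.

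**Corollary 6.** *For fixed $k$ and $r$, a sample of $n=O(\varepsilon^{-2}\log(2/\delta))$ variables gives $|\mathrm{val}(P_n)-\mathrm{val}(P)|\le\varepsilon$ with probability at least $1-\delta$. For Max-Cut and $\delta=1/3$, every estimator based on the sampled subgraph needs $n=\Omega(\varepsilon^{-2})$.*

### 6.2 Misspecified block models

Let $P$ be uniform on $[0,1]$ and let $W:[0,1]^2\to[0,1]$ be symmetric and measurable. We observe a simple graph with adjacency matrix $A$. Given latent points $X_1,\dots,X_n$, its edges are independent with probabilities $W(X_i,X_j)$. The risk of a block model $(\lambda,B)\in\Delta_k\times[0,1]^{k\times k}$ is its squared $L^2$ distance to $W$ up to relabeling:
$$
R(\lambda,B)=\inf_{\mu\in\Pi(P,\lambda)}\sum_{a,b}\iint(W-B_{ab})^2\,d\mu_a\,d\mu_b .
$$
Let $(\hat z,\hat B)$ minimize $\sum_{i,j}(A_{ij}-B_{z_iz_j})^2$, and let $\hat\lambda$ be the label frequencies of $\hat z$.

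**Corollary 7.** *For every $W$ and every $k\le n$,*
$$
\mathbb E\,R(\hat\lambda,\hat B)-\inf_{\lambda,B}R(\lambda,B)\lesssim\sqrt{\frac kn}\,\log2k .
$$

When $W$ is itself a block model with $2\le k\le n$ blocks, the minimax risk is of order $\sqrt{k/n}$ [12]. Arbitrary misspecification therefore costs at most a factor of $\log 2k$ in the excess risk.

### 6.3 Low-rank Gromov–Wasserstein

For the square loss, the logarithms of $n$ in Theorem 4 can be removed.

**Corollary 8.** *For all scalar kernels $W$ and $W'$,*
$$
\mathbb E\,|\mathrm{GW}_k(P_n,Q_n)-\mathrm{GW}_k(P,Q)|\lesssim\sqrt{\frac kn}\,\log2k .
$$

In particular, this holds for all metric measure spaces of diameter at most one, whatever their dimension.

## 7. DISCUSSION

Limiting the number of clusters is enough to make partitioning and alignment of relational data generalize, even when the data have no geometric structure. For partitioning problems with a fixed number of clusters, the rate is exactly the parametric one.

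Some questions remain. Theorems 3 and 5 differ by a factor of $\log^{3/2}2k$, and we do not know whether any logarithm of $n$ is needed in Theorem 4. Our errors are additive, so the results are informative for dense data. Finally, the guarantees are statistical, and optimizing over partitions of the sample remains NP-hard in general.

## Appendix A. Proof of Proposition 4.1

Let $G_a=\int\Phi_Q\,d(\mu_a-\nu_a)\in\mathcal H_Q$. Replacing one factor at a time gives
$$
M_{\mathbf a}(\mu)-M_{\mathbf a}(\nu)=\sum_{s=1}^r\int G_{a_s}(s,\cdot)\,d(\mu_{a_1}\otimes\cdots\otimes\mu_{a_{s-1}}\otimes\nu_{a_{s+1}}\otimes\cdots\otimes\nu_{a_r}).
$$
Take norms inside the integrals and sum over $\mathbf a$. In the $s$th term, summing over the labels other than $a_s$ produces the measure $P^{\otimes(s-1)}\otimes Q^{\otimes(r-s)}$, which is at most $\kappa^{r-1}Q^{\otimes(r-1)}$. Hence
$$
\|M(\mu)-M(\nu)\|_1\le\kappa^{r-1}\sum_a\sum_s\int\|G_a(s,\cdot)\|\,dQ^{\otimes(r-1)}\le r\kappa^{r-1}\sum_a\|G_a\|,
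$$
where the last step is the Cauchy–Schwarz inequality. ∎

## Appendix B. Proof of Proposition 4.2

The set $\Pi(Q,\lambda)$ is a nonempty polytope. By the minimax theorem,
$$
\min_{\nu\in\Pi(Q,\lambda)}\sum_a\Big\|\int\Phi\,d(\mu_a-\nu_a)\Big\|
=\max_{\|w_a\|_*\le1}\Big[\sum_a\int\langle w_a,\Phi\rangle\,d\mu_a-T(w)\Big], \tag{2}
$$
where $T(w)=\max_{\nu\in\Pi(Q,\lambda)}\sum_a\int\langle w_a,\Phi\rangle\,d\nu_a$. This is a transport problem between $Q$ and $\lambda$. With $f_b=\max_a(\langle w_a,\Phi\rangle-b_a)$, linear programming duality gives
$$
T(w)=\min_{b\in\mathbb R^k}\ \Big(Qf_b+\sum_a\lambda_ab_a\Big) .
$$

We may choose a minimizer in $[-1,1]^k$. Indeed, adding a constant to $b$ does not change the objective, so assume $\min_ab_a=-1$. Then $f_b\ge0$. If $b_a>1$, lowering it to $1$ leaves $f_b$ unchanged, since $\langle w_a,\Phi\rangle-1\le0$. It also does not increase $\sum_a\lambda_ab_a$.

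For this minimizer, $f_b\in\mathcal F_k(\Phi)$. Since $\langle w_a,\Phi\rangle\le f_b+b_a$, we have $\sum_a\int\langle w_a,\Phi\rangle\,d\mu_a\le Pf_b+\sum_a\lambda_ab_a$. The bracket in (2) is therefore at most $Pf_b-Qf_b$. ∎

## Appendix C. Proof of Proposition 4.3

For a linear map $v$ between finite-dimensional normed spaces, let $e_m(v)$ be the least radius with which $2^{2^m}$ closed balls cover the image of the unit ball. We use four standard facts.

**(E1)** Directly from the definition,
$$
e_m(v)\le\|v\|,\qquad e_m(v+v')\le e_m(v)+\|v'\|,
$$
$$
e_{m+1}(v+v')\le e_m(v)+e_m(v'),\qquad e_{m+1}(vv')\le e_m(v)\,e_m(v').
$$
Composing with a linear contraction on either side does not increase $e_m$.

**(E2)** If $m\ge 1$ and $v$ has rank $q\le2^m/10$, then $e_m(v)\le e_{m-1}(v)/4$. To see this, move the centers of a cover of radius $\varepsilon$ into the range of $v$, doubling the radius. Within the range, each ball is covered by $17^q\le2^{2^{m-1}}$ balls of radius $\varepsilon/4$, by a volume comparison.

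**(E3)** (Sudakov and dual Sudakov inequalities [13, §3.3].) If the domain of $v$ is Euclidean and $g$ is a standard Gaussian vector in it, then
$$
\max\{e_m(v),e_m(v^*)\}\lesssim2^{-m/2}\,\mathbb E\|vg\|.
$$

**(E4)** (Generic chaining [22, Chapter 2].) Let $(Z_y)$ be a continuous process on a finite-dimensional normed space, with $Z_0=0$ and $\mathbb P(|Z_y-Z_{y'}|>t\|y-y'\|)\le2e^{-t^2/2}$. If $T_0=\{0\}$ and $|T_m|\le2^{2^m}$, then for every set $T$,
$$
\mathbb E\sup_{y\in T}|Z_y|\lesssim\sup_{y\in T}\sum_{m\ge0}2^{m/2}\operatorname{dist}(y,T_m).
$$

### C.1 Part (a)

Put $\Lambda=\log2k$. We prove that, for any $z_1,\dots,z_n$ in the unit ball of a Euclidean space $E$,
$$
\mathbb E\sup_{\sum_a\|w_a\|^2\le1}\Big|\sum_i\sigma_i\max_a\langle w_a,z_i\rangle\Big|\lesssim\Lambda\sqrt n. \tag{3}
$$
Part (a) then follows by homogeneity. Take $z_i=(\Phi(x_i),-1)/\sqrt2$, and note that the vectors $\sqrt2(w_a,b_a)$ have total squared norm at most $4k$.

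Equip $E^k$ with its Euclidean norm, and $\mathbb Y=\mathbb R^{n\times k}$ with the norm $\|y\|^2=\frac1n\sum_i\max_ay_{ia}^2$. Define $u:E^k\to\mathbb Y$ by $(uw)_{ia}=\langle w_a,z_i\rangle$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma=\frac1n\sum_iz_iz_i^\top$, padded with zeros. Then $\sum_ls_l\le1$ and
$$
\|uw\|^2\le\sum_a\langle w_a,\Sigma w_a\rangle . \tag{4}
$$
In particular, $\|u\|\le1$.

*Step 1: the entropy numbers are square summable.* Fix $m\ge1$. Split the eigenvectors of $\Sigma$ according to whether their index satisfies
$$
l\le\frac{2^m}{10k},\qquad \frac{2^m}{10k}<l\le2^m,\qquad\text{or}\qquad l>2^m .
$$
Let $\pi_1,\pi_2,\pi_3$ be the corresponding orthogonal projections, acting on each factor of $E^k$. Let $\tau_m$ be the sum of the eigenvalues in the middle group.

The map $u\pi_1$ has rank at most $2^m/10$. By (4), $\|u\pi_3\|\le\sqrt{s_{2^m}}$. The largest of $k$ squared standard Gaussians has mean $\lesssim\Lambda$, so
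$$
\mathbb E\|u\pi_2g\|^2\lesssim\frac\Lambda n\sum_i\|\pi_2z_i\|^2=\Lambda\tau_m .
$$
Facts (E1)–(E3) now give
$$
e_{m+1}(u)\le e_m(u\pi_1)+e_m(u\pi_2)+\|u\pi_3\|\le\tfrac14e_{m-1}(u)+C2^{-m/2}\sqrt{\Lambda\tau_m}+\sqrt{s_{2^m}} .
$$
In terms of $\alpha_m=2^{m/2}e_m(u)$, this reads
$$
\alpha_{m+1}\le\tfrac12\alpha_{m-1}+C'\sqrt{\Lambda\tau_m}+C'\sqrt{2^ms_{2^m}} .
$$

Each index $l$ belongs to the middle group for at most $1+\log_2(10k)$ values of $m$, so $\sum_m\tau_m\lesssim\Lambda$. Monotonicity of the eigenvalues gives $\sum_{m\ge1}2^ms_{2^m}\le2$. Also $\alpha_0,\alpha_1\le\sqrt2$, and $(\alpha_m)\in\ell_2$ by (E2). Taking $\ell_2$ norms in the recursion yields $\sum_m\alpha_m^2\lesssim\Lambda^2$.

The same argument applies to $u^*=\pi_1u^*+\pi_2u^*+\pi_3u^*$, because adjoints have the same rank and norm and (E3) covers both cases. By (E1) and the Cauchy–Schwarz inequality,
$$
\sum_{m\ge1}2^me_m(uu^*)\le\sum_{m\ge1}2^me_{m-1}(u)\,e_{m-1}(u^*)\lesssim\Lambda^2 . \tag{5}
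$$

*Step 2: interpolation.* This step follows [23]. Fix $w\in E^k$ with $\|w\|\le1$, and let $v_t$ attain
$$
K(t)=\min_{v\in E^k}\ \tfrac12\|v\|^2+t\|u(w-v)\| .
$$
Taking $v=w$ shows that $0\le K(t)\le1/2$. For $t'<t$, using $v_t$ as a competitor at $t'$ gives
$$
K(t)-K(t')\ge(t-t')\|u(w-v_t)\|.
$$
Set $t_m=2^{m/2}/\Lambda$, so that $t_m-t_{m-1}\ge t_m/4$. Telescoping yields
$$
\sum_{m\ge1}2^{m/2}\|uw-uv_{t_m}\|\le2\Lambda . \tag{6}
$$

The first-order condition for $v_t$ states that $v_t=t\,u^*\xi$ for some $\xi$ in the unit ball $B_*$ of $\mathbb Y^*$. Thus $uv_{t_m}$ lies in $t_m\,uu^*(B_*)$, a set that does not depend on $w$. For $m\ge1$, let $T_m$ consist of at most $2^{2^m}$ points that cover this set with radius $t_me_m(uu^*)$, and let $T_0=\{0\}$. By (5) and (6),
$$
\sum_{m\ge0}2^{m/2}\operatorname{dist}(uw,T_m)\le1+2\Lambda+\frac1\Lambda\sum_{m\ge1}2^me_m(uu^*)\lesssim\Lambda .
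$$
By Hoeffding's inequality, the process $Z_y=n^{-1/2}\sum_i\sigma_i\max_ay_{ia}$ on $\mathbb Y$ satisfies the hypothesis of (E4). This proves (3). ∎

### C.2 Part (b)

We use Maurey's empirical method. A vector $w$ with $\|w\|_1\le1$ is the mean of a random vector that is either zero or a signed coordinate vector. Average $\lceil2\varepsilon^{-2}\log4n\rceil$ independent copies. By Hoeffding's inequality and a union bound, with positive probability the average reproduces all $n$ values $\langle w,\Phi(x_i)\rangle$ within $\varepsilon$.

Apply this to each $w_a$, and round each $b_a$ to a grid of mesh $\varepsilon$. For $0<\varepsilon\le1$, this gives a cover of $\mathcal F_k(\Phi)$ of radius $2\varepsilon$, in the maximum norm on $x_1,\dots,x_n$. The logarithm of its size is $\lesssim k\varepsilon^{-2}\log(2J)\log(2n)$. The functions are bounded by $2$, so Dudley's entropy integral, truncated at scale $1/n$, gives the claim. ∎

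## Appendix D. Proof of Theorem 3

The variable $D_k(P_n,P)$ is a Lipschitz function of the array of kernel values on the sample, so it is measurable. We use the triangle inequality for $D_k$ throughout.

*Step 1: one doubling.* Fix integers $t\ge1$ and $q\ge r$. Put $N=(q+1)t$ and $\mathcal F=\mathcal F_k(\Phi_{P_N})$. We have $P_{qt}\le(1+1/q)P_N$ and $(1+1/q)^{r-1}\le e$. Proposition 4.2, used in both directions, and Proposition 4.1 give
$$
D_k(P_{qt},P_N)\le er\sup_{f\in\mathcal F}|P_{qt}f-P_Nf| .
$$
Let $P^{(j)}$ be the empirical measure of the $j$th block of $t$ consecutive points. Then
$$
P_{qt}-P_N=\frac1{q(q+1)}\sum_{j=1}^q\big(P^{(j)}-P^{(q+1)}\big).
$$
The class $\mathcal F$ is unchanged by permutations of $X_1,\dots,X_N$. By Lemma H.2 and Proposition 4.3(a),
$$
\mathbb E\,D_k(P_{qt},P_{(q+1)t})\lesssim\frac r{q+1}\sqrt{\frac kt}\,\log2k .
$$
Summing over $q=r,\dots,2r-1$ yields
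$$
\mathbb E\,D_k(P_{rt},P_{2rt})\lesssim r\sqrt{\frac kt}\,\log2k . \tag{7}
$$

*Step 2: consistency.* We show that $\mathbb E\,D_k(P_N,P)\to0$ as $N\to\infty$. Fix $\eta>0$. Since measurable rectangles generate the product $\sigma$-algebra, there are a finite measurable partition of $\mathcal X$ and a kernel $\tilde W$, constant on products of its cells, with $\int\|W-\tilde W\|\,dP^{\otimes r}\le\eta$.

For any probability measure $P'$, replacing $W$ by $\tilde W$ moves every quotient of $P'$ by at most $\int\|W-\tilde W\|\,dP'^{\otimes r}$. For $P'=P_N$, this has mean at most $\eta+r^2/N$, where the second term accounts for tuples with a repeated index.

The quotients of $\tilde W$ depend only on the masses that the $\mu_a$ give to the cells. Every nonnegative array of masses with the correct marginals occurs. So for $\tilde W$ we may replace $\mathcal X$ by the finite set of cells, where the expected quotient distance tends to zero by Lemma H.1 and the law of large numbers. Hence $\limsup_N\mathbb E\,D_k(P_N,P)\le2\eta$, and $\eta$ was arbitrary.

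*Step 3: conclusion.* Sum (7) over $t,2t,4t,\dots$ and use Step 2 to obtain
$$
\mathbb E\,D_k(P_{rt},P)\lesssim r\sqrt{k/t}\,\log2k.
$$
For $n\ge r$, take $t=\lfloor n/r\rfloor\ge n/(2r)$. By Lemma H.1, $D_k(P_n,P_{rt})\le2r^2/n\le2r^{3/2}/\sqrt n$, and the bound on the mean follows. For $n<r$, it follows from $D_k\le2$.

By Lemma H.1, changing one sample point changes $D_k(P_n,P)$ by at most $2r/n$. McDiarmid's inequality gives the deviation bound. ∎

## Appendix E. Proof of Theorem 4

*Step 1: one doubling.* Let $Y_1,Y_2,\dots$ be the sample from $Q$. Let $\Phi(x)$ list the values of $c$ obtained by placing $x$ in one of the $r$ arguments belonging to $\mathcal X$ and filling the other $2r-1$ arguments from $X_1,\dots,X_{2n}$ and $Y_1,\dots,Y_{2n}$. This is a map into the unit ball of $\ell_\infty^J$, with $J=r(2n)^{2r-1}$. Permuting $X_1,\dots,X_{2n}$ only permutes its coordinates, so $\mathcal F_k(\Phi)$ is unchanged.

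Take $\gamma\in\Gamma_k(P_n,Q_n)$, written as in (1). Let $\mu'\in\Pi(P_{2n},\lambda)$ be given by Proposition 4.2, and put $\gamma'=\sum_a\mu'_a\otimes\nu_a/\lambda_a\in\Gamma_k(P_{2n},Q_n)$. Each $\nu_a/\lambda_a$ is a probability measure on the sample. Replacing the $r$ copies of $\gamma$ one at a time therefore gives
$$
\Big|\int c\,d\gamma^{\otimes r}-\int c\,d\gamma'^{\otimes r}\Big|\le r\sum_a\Big\|\int\Phi\,d(\mu_a-\mu'_a)\Big\|_\infty\le r\sup_{f\in\mathcal F_k(\Phi)}|P_nf-P_{2n}f| .
$$
The same holds with $P_n$ and $P_{2n}$ exchanged. The measure $P_n-P_{2n}$ is half the difference of the empirical measures of two disjoint blocks, and $\log2J\lesssim r\log2n$. Lemma H.2, applied conditionally on the $Y_i$, and Proposition 4.3(b) give
$$
\mathbb E\,|L_k(P_n,Q_n)-L_k(P_{2n},Q_n)|\lesssim r^{3/2}\sqrt{k/n}\,\log^22n .
$$
The symmetric argument passes from $(P_{2n},Q_n)$ to $(P_{2n},Q_{2n})$. The sum of these bounds over $n,2n,4n,\dots$ has the order claimed in the theorem.

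*Step 2: consistency.* It remains to show that $\mathbb E|L_k(P_N,Q_N)-L_k(P,Q)|\to0$. Fix $\eta>0$. Choose finite partitions of $\mathcal X$ and $\mathcal Y$ and a cost $\tilde c$, constant on products of cells, with $|\tilde c|\le1$ and $\int|c-\tilde c|\,d(P\otimes Q)^{\otimes r}\le\eta^{r+1}$.

Let $\gamma\in\Gamma_k(P',Q')$, for any $P'$ and $Q'$. The terms of (1) with $\lambda_a<\eta$ have total mass at most $k\eta$. The remaining terms sum to at most $\eta^{-1}P'\otimes Q'$. Hence
$$
\int|c-\tilde c|\,d\gamma^{\otimes r}\le\eta^{-r}\int|c-\tilde c|\,d(P'\otimes Q')^{\otimes r}+2rk\eta .
$$
For $(P',Q')=(P,Q)$, the right side is at most $\eta+2rk\eta$. For $(P_N,Q_N)$, its mean is at most $\eta+2rk\eta+o(1)$. The problem with cost $\tilde c$ reduces to the finite sets of cells, where convergence follows from Lemma H.1. The limit superior is thus at most $2\eta+4rk\eta$, and we let $\eta\to0$. ∎

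## Appendix F. Proof of Theorem 5

We consider only distributions $P=(p_x)$ with $p_x\ge1/(2k)$ for all $x$. Write $\tau=\mathrm{TV}(P,U)$.

*Step 1: comparison with total variation.* Every coupling on $[k]\times[k]$ has transport rank at most $k$, so the first functional equals $\tau$. For the second, view a coupling $\gamma$ as a matrix. Its cost is $2-2\langle\gamma,H\gamma H\rangle$. Since $H/\sqrt k$ is orthogonal and $\gamma_{xy}\le\min(p_x,1/k)$,
$$
\langle\gamma,H\gamma H\rangle\le k\|\gamma\|_F^2\le\sum_xp_x\min(kp_x,1).
$$
Hence $\mathrm{GW}_k(P,U)\ge2\sum_xkp_x(1/k-p_x)_+\ge\tau$. A maximal coupling has cost at most $8\tau$. The third functional equals $1-\mathrm{GW}_k(P,U)/2$. It therefore suffices to treat any $F$ with $\tau\le F\le8\tau$.

What remains is a lower bound for tolerant testing of uniformity. Such bounds are known [5]. For completeness we give a proof by moment matching, in the style of [24].

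*Step 2: two priors.* Put $\ell=\log_2(2k)\ge2$ and $\eta=(900\ell)^{-2}$. By the extremal property of Chebyshev polynomials, every polynomial $h$ of degree at most $\ell$ satisfies
$$
|h(\eta)|\le\Big(\frac{\ell+1}{\ell-1}\Big)^{\ell}\sup_{[\ell^{-2},1]}|h|\le9\sup_{[\ell^{-2},1]}|h| .
$$
By the Hahn–Banach theorem, there is a signed measure $\rho=\rho_+-\rho_-$ on $[\ell^{-2},1]$, of total variation at most $9$, with $h(\eta)=\int h\,d\rho$ for all such $h$. Consider the measures
$$
\frac\eta{2s}\rho_+(ds)\qquad\text{and}\qquad\frac12\delta_\eta+\frac\eta{2s}\rho_-(ds).
$$
Both have mass less than one. Complete them by atoms at zero, and let $S_0$ and $S_1$ have the resulting laws. For $1\le j\le\ell$,
$$
\mathbb ES_1^j-\mathbb ES_0^j=\frac\eta2\Big(\eta^{j-1}-\int s^{j-1}d\rho\Big)=0 .
$$
Also $\mathbb E\sqrt{S_0}\le9\eta\ell/2=\sqrt\eta/200$.

Put $\beta=\sqrt{k\ell/(16n)}\le1/2$. Under prior $i\in\{0,1\}$, let $\theta_1,\dots,\theta_{k/2}$ be independent copies of $\sqrt{S_i}$ with independent uniform signs, and set
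$$
p_{2j-1}=\frac{1+\beta\theta_j}k,\qquad p_{2j}=\frac{1-\beta\theta_j}k .
$$
Then $\tau=\frac\beta k\sum_j|\theta_j|$. Let $\varepsilon=\beta\sqrt\eta/40$, which is a constant multiple of $\sqrt{k/(n\log2k)}$.

Under prior $0$ we have $\mathbb E\tau\le\varepsilon/10$, so $F\le8\varepsilon$ with probability at least $0.9$. Under prior $1$, with probability at least $1/2$, at least half of the $|\theta_j|$ equal $\sqrt\eta$. In that case $F\ge10\varepsilon$.

*Step 3: the priors are indistinguishable.* Each observation consists of a pair index $j$, which is uniform and independent of $\theta$, and a sign. Condition on the indices, and let $n_j$ count the observations in pair $j$. Different pairs are then independent. The signs $\omega\in\{\pm1\}^{n_j}$ in pair $j$ have density $\mathbb E\prod_t(1+\beta\theta_j\omega_t)$ with respect to the uniform law.

The moments of $\theta_j$ under the two priors agree up to order $2\ell$, and higher moments differ by at most one. By Parseval's identity, the squared $L^2$ distance between the two densities is at most $\sum_{q>2\ell}\binom{n_j}q\beta^{2q}$. Since
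$$
\mathbb E\binom{n_j}q=\binom nq\Big(\frac2k\Big)^q\le\Big(\frac{2en}{kq}\Big)^q,
$$
this sum has mean at most $\sum_{q>2\ell}(e/16)^q\le4^{-2\ell}$. Summing over pairs, the two laws of the sample are within total variation $\frac k4\,4^{-\ell}<0.1$.

Suppose that $\mathbb P(|\hat F-F|\ge\varepsilon)\le0.1$ for every $P$. Then the event $\{\hat F>9\varepsilon\}$ has probability at most $0.2$ under prior $0$ and at least $0.45$ under prior $1$. This contradicts the total variation bound. ∎

## Appendix G. Proofs of the corollaries

**Corollary 6.** Use the kernel $W(\mathbf x)=k^{-r/2}(g(\mathbf x;\mathbf a))_{\mathbf a\in[k]^r}$. The payoff of a soft partition is $k^{r/2}\sum_{\mathbf a}[M_{\mathbf a}(\mu)]_{\mathbf a}$, which is $k^{r/2}$-Lipschitz in $M$. Since $g$ vanishes on repeated variables, the payoff is affine in the label distribution of each variable. Its maximum is therefore attained at a hard partition. Thus $|\mathrm{val}(P_n)-\mathrm{val}(P)|\le k^{r/2}D_k(P_n,P)$, and Theorem 3 applies.

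For the lower bound, take a large complete bipartite graph with a fraction $p$ of its vertices on one side. Its Max-Cut value is $2p(1-p)$. For $\varepsilon<1/16$, the values at $p=1/4$ and $p=1/4+4\varepsilon$ differ by more than $2\varepsilon$. As the graph grows, repeated vertices become negligible, and the sampled subgraph is a function of $n$ coin flips with bias $p$. Distinguishing the two biases requires $n\gtrsim\varepsilon^{-2}$. ∎

**Corollary 7.** Expanding the square gives
$$
R(\lambda,B)-\int W^2dP^{\otimes2}=\sum_{a,b}\lambda_a\lambda_bB_{ab}^2-2\sup_{\mu\in\Pi(P,\lambda)}\langle B,M(\mu)\rangle .
$$
Define $\hat R$ in the same way as $R$, using the kernel $A$ and the uniform measure on $[n]$. Up to an additive term independent of $(\lambda,B)$, the functions $R$ and $\hat R$ differ by at most $2(D_k(P_n,P)+\xi)$, where
$$
\xi=\max_{z,z'\in[k]^n}\ \max_{S\in\{\pm1\}^{k\times k}}\ \frac1{n^2}\sum_{i,j}\big(A_{ij}-W(X_i,X_j)\big)S_{z_iz'_j}.
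$$
Here we bounded the noise term for a soft partition by allowing different row and column partitions, and then passed to extreme points. The diagonal contributes at most $1/n$. Hoeffding's inequality and a union bound over $k^{2n}2^{k^2}$ choices give
$$
\mathbb E\xi\lesssim\frac{\sqrt{n\log2k+k^2}}{n}\lesssim\sqrt{\frac kn}.
$$

Rounding a soft partition independently preserves the mean of every off-diagonal term of the least squares objective. So $\hat R(\hat\lambda,\hat B)\le\inf\hat R+1/n$. It follows that
$$
R(\hat\lambda,\hat B)\le\inf R+4\big(D_k(P_n,P)+\xi\big)+1/n,
$$
and Theorem 3 completes the proof. ∎

**Corollary 8.** Let $M'$ denote quotients of $W'$. The cost of the coupling (1) is
$$
\int W^2dP^{\otimes2}+\int W'^2dQ^{\otimes2}-2\sum_{a,b}M_{ab}(\mu)\frac{M'_{ab}(\nu)}{\lambda_a\lambda_b},
$$
where the sum runs over nonempty clusters. We have $|M'_{ab}(\nu)|\le\lambda_a\lambda_b$, and Definition 1 preserves $\lambda$. So replacing $P$ by $P_n$ changes the optimal value of the last term by at most $2D_k(P_n,P)$. It changes the first term by the distance $D_1(P_n,P)$ for the kernel $W^2$. Apply Theorem 3 to both, and then repeat the argument for $Q$. ∎

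## Appendix H. Additional lemmas

**Lemma H.1.** *We have $D_k(P,P')\le2r\,\mathrm{TV}(P,P')$. If $|c|\le1$, then $L_k$ is $2r$-Lipschitz in each argument with respect to $\mathrm{TV}$.*

*Proof.* Let $\tau=\mathrm{TV}(P,P')>0$, and let $\bar P=P\wedge P'$ be the common part of the two measures. Given $\mu\in\Pi(P,\lambda)$, put $f_a=d\mu_a/dP$ and
$$
\mu'_a=f_a\bar P+\frac1\tau\Big(\int f_a\,d(P-\bar P)\Big)(P'-\bar P).
$$
Then $\mu'\in\Pi(P',\lambda)$ and $\sum_a|\mu_a-\mu'_a|(\mathcal X)\le2\tau$. Both claims follow by replacing the $r$ factors one at a time. ∎

**Lemma H.2.** *Let $\mathcal F$ be a class of functions that depends on $X_1,\dots,X_N$ but is unchanged when they are permuted. Suppose that, for every realization of $\mathcal F$ and all $x_1,\dots,x_t$, we have $\mathbb E_\sigma\sup_{f\in\mathcal F}|\sum_i\sigma_if(x_i)|\le\rho$. Then, for fixed disjoint sets $I,I'\subset[N]$ of size $t$,*
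$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\in I}f(X_i)-\sum_{i\in I'}f(X_i)\Big|\le2\rho .
$$

*Proof.* Pair each $i\in I$ with a distinct $i'\in I'$. Swapping any collection of pairs changes neither the law of the sample nor the class $\mathcal F$. The left side therefore equals $\mathbb E\sup_{f\in\mathcal F}|\sum_{i\in I}\sigma_i(f(X_i)-f(X_{i'}))|$. Condition on the sample and apply the triangle inequality. ∎
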